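# THE WORST-CASE COVERAGE COST OF SCORE ERROR IN DIFFUSION-BASED PREDICTION INTERVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional diffusion model yields a prediction interval through two quantiles of the generated response. A recent coverage guarantee for this procedure passes through total variation, and so charges equally for score error at every noise level. We determine the worst-case cost of each level up to constant factors. We study the continuous-time reverse SDE with exact quantiles, for responses whose coordinates have Lipschitz densities with sub-Gaussian tails. Suppose the sampler stops at time $t_0$, and the integrated squared score error at noise levels of order $r_j=2^{-j}$ is at most $\kappa_j$. For a scalar response and every choice of budgets, the worst coverage error over Lipschitz score estimates has order

$$\min\Big\{1,\ t_0+\sum_j\frac{\kappa_j}{\log\big(1+\sqrt{\kappa_j/r_j}\big)}\Big\}.$$

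For one coordinate of a vector response, the summand becomes $\sqrt{\kappa_jr_j}+\kappa_j$. Both orders are attained by examples with Gaussian targets in which the interval undercovers. Thus a fixed amount of error at vanishing noise is harmless for a scalar response, while a large enough fixed amount can destroy coverage in dimension two. In the same setting, an excess noise-prediction loss of $\epsilon^2$ costs order $\epsilon^{4/5}$ in coverage under the best early stopping.

## 1 INTRODUCTION

Uncertainty quantification in regression asks for a range of responses with a stated probability of being correct. Conditional diffusion models offer a direct construction: generate responses at the test feature and report their quantiles (Han et al., 2022). These models are trained to estimate a score, so any guarantee for the interval must convert score accuracy into coverage.

The paper *Capturing Uncertainty in Regression via Conditional Diffusion Models*, cited below as [CDM], carries out this conversion for the model $Y=f(X)+g(X)\xi$ with Gaussian $\xi$. For $d$ features and smoothness $\beta$, it bounds the score error by $\epsilon^2/t_0$, where $\epsilon^2=n^{-\beta/(d+\beta+1)}$ up to logarithms. Girsanov's theorem and Pinsker's inequality then give coverage error $\sqrt{t_0}+\epsilon/\sqrt{t_0}$, up to logarithms and a distribution-shift factor. The best value of this bound is $\epsilon^{1/2}$. That paper treats scalar responses and expects the vector case to be routine.

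The total variation argument controls every event, whereas an interval has only two endpoints. It also ignores the time at which an error occurs. Late in sampling, few trajectories are still near an endpoint, so late errors ought to matter less. On the other hand, an error that is small in mean square may be huge on a narrow moving set, and it may carry trajectories a long way. This leads to our question:

*Given the score error at each noise level, how wrong can the coverage of a diffusion-based interval be?*

We make three contributions, all for the continuous-time sampler and under Assumption 4.2: 1) we answer the question up to constants, for every allocation of error and every response dimension (Theorem 4.3); 2) for a Gaussian target, we compute the exact limiting damage from errors at vanishing noise, which separates scalar from vector responses (Theorem 4.4); 3) we determine which time weightings of the score matching loss control coverage, and at what rate for power weights (Corollary 5.1).

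The closest earlier tool that we know of is the blockwise Wasserstein bound of Oko et al. (2023), from which we take the division of time into geometric blocks. We are not aware of an earlier two-sided characterization for coverage, or of the scalar logarithm.

**Notation** We write $\gamma$ for the standard Gaussian law in the relevant dimension, and $\varphi,\Phi$ for its scalar density and distribution function. The Kolmogorov distance is $d_K$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,B,m$ introduced below, unless stated otherwise.

## 2 EXTENDED RELATED WORK ON SCORE ERROR AND COVERAGE

Path-space arguments bound the total variation error of a diffusion sampler by the square root of the integrated squared score error (Chen et al., 2023). Fu et al. (2024) and [CDM] use this route for conditional models. Dupuis et al. (2016) refine such information bounds using the variance of the quantity of interest. Our first proof step is in that spirit, with a separate variance for each time block.

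Time-resolved bounds are available in Wasserstein distance. Oko et al. (2023) charge about $r_j\sqrt{\kappa_j}$ for block $j$, and Tang et al. (2024) obtain Wasserstein rates for conditional models with blockwise networks. For a target with bounded density, however, a $W_1$ error of $\delta$ controls distribution functions only to order $\sqrt\delta$. Hurault et al. (2025) give a fine analysis for Gaussian targets and linear scores. Giapitzakis et al. (2026) study how score errors accumulate in total variation, beyond path-space arguments.

On the statistical side, Ohn (2026) shows that the coverage error of volume-accurate prediction sets has the minimax rate of regression on the features. This is faster than the rate of conditional density estimation, and Ohn attains it with a second calibration stage. Corollary 5.2 gives a condition on the score under which the uncalibrated diffusion interval has the regression rate.

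Our proofs borrow two classical ideas. One is the total positivity of one-dimensional diffusions (Karlin & McGregor, 1959). The other is that mass becomes cheap to move once it has been compressed, which underlies the vanishing geodesic distance of Michor & Mumford (2005). With Brownian noise, compression has a positive price, and Theorem 4.4 identifies it.

## 3 DIFFUSION-BASED INTERVALS WITH AN INEXACT SCORE

Fix the training data and a test feature $x_{\rm new}$, and suppress both from the notation. Let $P=P(\cdot\,|x_{\rm new})$ be the law of the response in $\mathbb R^m$. The forward process is

$$dY_t=-\tfrac12Y_t\,dt+dW_t,\qquad Y_0\sim P.$$

Write $P_t$ and $p_t$ for the law and density of $Y_t$, and put $\mu_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Given a score estimate $\widehat s$, the sampler solves

$$d\widetilde Y_\tau=\Big[\tfrac12\widetilde Y_\tau+\widehat s(\widetilde Y_\tau,T-\tau)\Big]d\tau+d\overline W_\tau,\qquad \widetilde Y_0\sim\gamma. \tag{3.1}$$

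We label its states by the forward time $t=T-\tau$, which decreases from $T$ to $t_0$. The score error is

$$e(y,t)=\widehat s(y,t)-\nabla\log p_t(y).$$

Throughout, $t_0=4^{-J}$ for an integer $J\ge1$, and $T\ge2\log(1/t_0)$.

---

**Algorithm 1** The interval of [CDM] with exact quantiles

**Require:** Score estimate $\widehat s$, level $\alpha\in(0,1)$

1. Run (3.1) down to $t=t_0$. Let $\widetilde P$ be the law of the first coordinate of the output.
2. **return** the interval $\widehat I$ between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\widetilde P$.

---

The coverage error is

$$\mathrm{Err}(P,\widehat s)=\big|P(y_1\in\widehat I)-(1-\alpha)\big|.$$

The upper bound of Theorem 4.3 is proved in Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, using $n_1$ generated samples therefore adds $O(n_1^{-1/2})$ to it in expectation.

## 4 THEORY

**Definition 4.1** (Block energies). A Borel function $\widehat s$ is *admissible* if $\widehat s(0,t)$ is bounded and $\widehat s(\cdot,t)$ is Lipschitz uniformly in $t\in[t_0,T]$. No bound is placed on the Lipschitz constant, so every ReLU network is admissible. Let $r_j=2^{-j}$, and define the blocks

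$$\mathcal B_0=(1/4,T],\qquad \mathcal B_j=(r_j^2/4,\ r_j^2]\quad(1\le j<J).$$

The *energy* of the error on block $j$ is

$$\mathcal E_j=\int_{\mathcal B_j}\mathbb E\,\|e(Y_t,t)\|^2\,dt.$$

The expectation is under the true forward process. Averaging $\sum_j\mathcal E_j$ over the feature gives $T-t_0$ times the score risk $\mathcal R(\widehat s)$ of [CDM].

**Assumption 4.2.** For a constant $B\ge4$, each coordinate of $P$ has a $B$-Lipschitz density bounded by $Be^{-y^2/B}$.

Every conditional law in the model of [CDM] satisfies this assumption, with a common $B$. So do $\mathcal N(0,1)$ and $\mathcal N(0,2)$.

For budgets $\kappa=(\kappa_0,\dots,\kappa_{J-1})\in[0,\infty)^J$, let $\mathcal W_m(\kappa)$ be the supremum of $\mathrm{Err}(P,\widehat s)$ over all $P$ on $\mathbb R^m$ satisfying Assumption 4.2 and all admissible $\widehat s$ with $\mathcal E_j\le\kappa_j$ for every $j$. Define

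$$\omega_1(k,r)=\frac{k}{\log(1+\sqrt{k/r})},\qquad \omega_m(k,r)=\sqrt{kr}+k\quad(m\ge2),$$

with $\omega_1(0,r)=0$. These functions are continuous, nondecreasing in each argument, and homogeneous of degree one. Since $x/(1+x)\le\log(1+x)\le x$,

$$\sqrt{kr}\le\omega_1(k,r)\le\sqrt{kr}+k. \tag{4.1}$$

### 4.1 SHARP COVERAGE GUARANTEE

**Theorem 4.3.** For all $m\ge1$, $J\ge1$, $T\ge2\log(1/t_0)$ and all budgets $\kappa$,

$$\mathcal W_m(\kappa)\asymp\min\Big\{1,\ t_0+\sum_{j=0}^{J-1}\omega_m(\kappa_j,r_j)\Big\}.$$

The lower bound is attained by Gaussian targets with intervals that undercover.

When $\kappa_j\le r_j$, block $j$ costs $\sqrt{\kappa_jr_j}$ in every dimension, a factor $\sqrt{r_j}$ below the Pinsker bound. When $\kappa_j\gg r_j$, the error can move trajectories that were far from an endpoint, and the dimension matters. The next result isolates this regime.

**Theorem 4.4.** Let $P=\gamma$ on $\mathbb R^m$, let $J\ge2$, and fix $k>0$. Let $\Pi_m(k,t_0)$ be the supremum of the miscoverage $P(y_1\notin\widehat I)$ over admissible scores whose error vanishes outside $(t_0,4t_0]$ and has energy at most $k$. Then, as $t_0\to0$,

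$$\Pi_1(k,t_0)-\alpha\asymp\frac{k}{\log(1/t_0)}.$$

For every $m\ge2$, in contrast,

$$\Pi_m(k,t_0)\longrightarrow\pi_k:=\max\Big\{\pi\in[\alpha,1]:\ \pi\log\frac\pi\alpha\le\frac k2\Big\}.$$

For example, take $\alpha=0.05$ and $k=6>2\log20$. For a scalar response, the worst coverage tends to 95%. If the model also generates a second, independent Gaussian coordinate, the worst coverage of the first coordinate tends to zero.

### 4.2 PROOF SKETCH

The argument has four steps. The first two give the upper bounds, and the last two give the examples.

**Step 1: Linearize the sampler in the score error.** Let $\mathsf P$ and $\mathsf Q$ be the path laws of (3.1) with the exact score and with $\widehat s$, both started from $P_T$. Under $\mathsf P$, put $M=\int e\cdot d\overline W$.

**Lemma 4.5.** Suppose Assumption 4.2 holds and $\widehat s$ is admissible. Then $\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac12\sum_j\mathcal E_j$, and every event $E$ satisfies

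$$\big|\mathsf Q(E)-\mathsf P(E)-\mathbb E_{\mathsf P}[M\mathbb 1_E]\big|\le\tfrac12\sum_j\mathcal E_j.$$

The same statements hold for a single block, with both processes started from the true marginal.

Appendix A contains the proof. When the exact sampler enters block $j$, it is already determined on which side of a given threshold it will finish, except with probability $O(r_j)$. The linear term is therefore $O(\sum_j\sqrt{\mathcal E_jr_j})$.

**Step 2: Use the order of the real line.** Call a Markov kernel $K$ on an interval *totally positive* if

$$K(y,A')\,K(y',A)\le K(y,A)\,K(y',A') \tag{4.2}$$

whenever $y<y'$ and the interval $A$ lies to the left of the interval $A'$. Scalar samplers have this property.

**Lemma 4.6.** Let $\mathsf P$ be a law for $(U,V)\in(0,1)^2$ with uniform marginals, and suppose $\mathsf P(U\le u<V)\le\chi$ for all $u$, where $\chi>0$. Let $\mathsf Q(du,dv)=du\,K(u,dv)$ with $K$ totally positive. If $\mathrm{KL}(\mathsf P\|\mathsf Q)\le k$, then

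$$\sup_u|\mathsf Q(V\le u)-u|\le204\,\omega_1(k,\chi).$$

The proof is in Appendix B. By total positivity, a cell that keeps a fraction of its own trajectories also stops that fraction of those passing through it. Moving mass over a long distance thus requires most cells on the way to keep almost none of their own trajectories. This is the source of the logarithm.

**Step 3: Construct scalar errors that attain the bound.** Put $z=\Phi^{-1}(1-\alpha/2)$.

**Lemma 4.7.** Let $m=1$ and $P=\gamma$. For all budgets and all $a\in[z/2,z]$, there is an admissible score with odd error and $\mathcal E_j\le\kappa_j$ such that

$$\widetilde P([-a,a])\ge\gamma([-a,a])+c\min\Big\{1,\sum_j\omega_1(\kappa_j,r_j)\Big\}.$$

Appendix C gives the construction. Small budgets push the trajectories near $\pm a$ inward. Large budgets are spent on thin moving walls that sweep mass toward the interval.

**Step 4: Move mass past other trajectories in higher dimension.**

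**Lemma 4.8.** Let $m\ge2$ and $P=\gamma$. Let $\nu\ll\gamma$ be a probability law, and let $G\ge0$ be even, continuous and compactly supported. There is a sequence of admissible scores with odd errors, supported on time windows whose lengths tend to zero, with two properties.

1. The limit superior of their energies is at most $2\int\log(1+G)\,d\gamma$.
2. If the sampler enters the window with law $\nu$, its law on leaving converges weakly to

$$\frac{1}{1+G}\,\nu+\Big(\int\frac{G}{1+G}\,d\nu\Big)\delta_0.$$

The proof, in Appendix D, gathers part of the mass into tiny packets and then carries the packets to the origin. Carrying is asymptotically free once $m\ge2$. Appendix E assembles the four steps.

## 5 CONSEQUENCES FOR TRAINING OBJECTIVES

Take $T=2\log(1/t_0)$. For positive weights $(w_j)_{j\ge0}$, define

$$\mathcal V_m(\epsilon,t_0)=\sup\Big\{\mathcal W_m(\kappa):\ \sum_jw_j\kappa_j\le\epsilon^2\Big\}.$$

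This is the worst coverage error compatible with excess weighted score matching loss $\epsilon^2$ at the test feature. The time weight $\sigma_t^{2\lambda}$ corresponds, up to constants, to $w_j=r_j^{2\lambda}$. The theory in [CDM] uses $\lambda=0$, and the usual noise-prediction objective (Ho et al., 2020) has $\lambda=1$.

**Corollary 5.1.** (a) For $m=1$, we have $\lim_{\epsilon\to0}\limsup_{t_0\to0}\mathcal V_m(\epsilon,t_0)=0$ if and only if $\inf_j(j+1)w_j>0$. For $m\ge2$, this holds if and only if $\inf_jw_j>0$.

(b) Let $w_j=r_j^{2\lambda}$ with $\lambda\ge0$. For every $m$ and $0<\epsilon\le1/2$, with constants that also depend on $\lambda$,

$$\inf_{t_0}\mathcal V_m(\epsilon,t_0)\asymp\begin{cases}\epsilon,&\lambda<1/2,\\ \epsilon\sqrt{\log(1/\epsilon)},&\lambda=1/2,\\ \epsilon^{4/(2\lambda+3)},&\lambda>1/2.\end{cases}$$

By part (a), the weakest weight that controls coverage without early stopping is of order $1/\log(1/t)$ for scalar responses, and constant for vector responses.

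We can now say how far the conversion in [CDM] can be improved. Suppose only its total bound $\sum_j\mathcal E_j\le\epsilon^2/t_0$ is known. Theorem 4.3 shows that the worst error has order $\min\{1,t_0+\epsilon/\sqrt{t_0}\}$, because the whole budget may sit in block $0$. The rate $\epsilon^{1/2}$ then improves to $\epsilon^{2/3}$ and no further. If $\epsilon^2$ bounds the excess noise-prediction loss, the sharp rate is $\epsilon^{4/5}$.

Finer information about the score gives a rate in which the response dimension does not appear.

**Corollary 5.2.** Let $m=1$, $\beta,d,\Lambda\ge1$, $n\ge4$ and $t_0\in(1/(4n),1/n]$. Suppose every conditional law satisfies Assumption 4.2 and the estimated score is admissible at every feature. Suppose also that

$$\mathbb E\,\mathcal E_j\le\Lambda\min\Big\{(nr_j)^{-\frac{2\beta}{2\beta+d}},\ n^{-\frac{2\beta}{2\beta+d+1}}\Big\}\quad\text{for all }j, \tag{5.1}$$

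where the expectation is over the training data and the test feature. Then

$$\mathbb E\,\mathrm{Err}\lesssim\Lambda\, n^{-\beta/(2\beta+d)},$$

with a constant that also depends on $\beta$ and $d$.

Up to logarithms, the minimum in (5.1) is the network size that Theorem 1 of Tang et al. (2024) assigns to these noise levels, divided by $n$. We assume (5.1) and do not prove it for a particular network. Under the same hypothesis, Pinsker's inequality gives only the exponent $\beta/(2\beta+d+1)$. Appendix F proves both corollaries.

## 6 CONCLUSION AND LIMITATION

We have determined, up to constants and under Assumption 4.2, how score error at each noise level can affect the coverage of a diffusion-based interval. Small errors cost the same in all dimensions. Large errors at low noise are less harmful for scalar responses, by a logarithmic factor that comes from total positivity.

Our lower bounds concern the worst score within given error budgets. They show that no analysis based on those budgets alone can do better. They do not show that training produces such scores, and the examples can have very large Lipschitz constants. We also leave open the effect of time discretization.

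## REFERENCES

[CDM] Anonymous. Capturing uncertainty in regression via conditional diffusion models. Manuscript.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

P. Dupuis, M. Katsoulakis, Y. Pantazis, P. Plecháč. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. SIAM/ASA J. Uncertain. Quantif., 2016.

H. Fu, Z. Yang, M. Wang, M. Chen. Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. Preprint, 2024.

G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.

X. Han, H. Zheng, M. Zhou. CARD: classification and regression diffusion models. NeurIPS, 2022.

U. Haussmann, E. Pardoux. Time reversal of diffusions. Ann. Probab., 1986.

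J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

S. Hurault, M. Terris, T. Moreau, G. Peyré. From score matching to diffusion: a fine-grained error analysis in the Gaussian setting. arXiv:2503.11615, 2025.

I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

S. Karlin, J. McGregor. Coincidence probabilities. Pacific J. Math., 1959.

P. Michor, D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. Doc. Math., 2005.

I. Ohn. Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909, 2026.

K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.

Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory, 2016.

R. Tang, L. Lin, Y. Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.

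## A PRELIMINARIES AND PROOF OF LEMMA 4.5

We use three standard facts.

- On $[t_0,T]$, the exact score is smooth and grows at most linearly in $y$. This holds for Gaussian convolutions of any law with a finite mean (Polyanskiy & Wu, 2016).
- The time reversal of the forward process solves (3.1) with the exact score and initial law $P_T$ (Haussmann & Pardoux, 1986).
- A diffusion with unit noise and locally Lipschitz drift of linear growth has a law equivalent to that of Brownian motion from the same starting point, with the Girsanov density (Beneš's criterion; Karatzas & Shreve, 1991, §3.5).

In particular, the sampler has a positive density at every time.

*Proof of Lemma 4.5.* The density $Z=d\mathsf Q/d\mathsf P$ equals $\exp(M-\frac12\langle M\rangle)$. The error has linear growth, so $\mathbb E\langle M\rangle=\sum_j\mathcal E_j<\infty$ and $\mathbb EM=0$. This gives the formula for the divergence. Next,

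$$Z-1-M=(Z-1-\log Z)-\tfrac12\langle M\rangle.$$

The two terms on the right are nonnegative, and each has mean $\frac12\sum_j\mathcal E_j$. Multiplying by $\mathbb 1_E$ and taking expectations proves the inequality. The argument on one block is identical. $\square$

Let $F_t$ be the distribution function of the first coordinate $Y_t^{(1)}$, and put $\bar Y_t=Y_t^{(1)}/\mu_t$.

**Lemma A.1.** Suppose Assumption 4.2 holds.

(a) We have $\mathrm{TV}(P_T,\gamma)\le Ct_0$ and $\sup_b|F_{t_0}(b)-F_0(b)|\le Ct_0$.

(b) Let $0<s<t\le1/4$, $U=F_t(Y_t^{(1)})$ and $V=F_s(Y_s^{(1)})$. For all $b\in\mathbb R$ and $u\in(0,1)$,

$$\mathbb P\big(\{\bar Y_s\le b\}\triangle\{\bar Y_t\le b\}\big)\le2B\sqrt t,$$

$$\mathbb P(U\le u<V)=\mathbb P(V\le u<U)\le2B\sqrt t.$$

*Proof.* (a) Pinsker's inequality gives $\mathrm{TV}(\mathcal N(\mu_Ty,\sigma_T^2I),\gamma)\le C\mu_T(1+\|y\|)$. Average over $y\sim P$ and use $\mu_T\le t_0$.

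For a standard normal $\xi$, we have $F_{t_0}(b)=\mathbb EF_0(b/\mu_{t_0}-\sqrt{e^{t_0}-1}\,\xi)$. Since $F_0'$ is $B$-Lipschitz, this differs from $F_0(b/\mu_{t_0})$ by at most $B(e^{t_0}-1)/2$. Finally,

$$|F_0(b/\mu_{t_0})-F_0(b)|\le\sup_y|y|F_0'(y)\cdot\log(1/\mu_{t_0})\le Ct_0.$$

(b) The increment $\bar Y_t-\bar Y_s$ is independent of $\bar Y_s$, centered, and has variance $e^t-e^s\le2t$. The density of $\bar Y_s$ is at most $B$. The first probability is therefore at most $B\,\mathbb E|\bar Y_t-\bar Y_s|\le2B\sqrt t$.

Choose $b$ with $\{V\le u\}=\{\bar Y_s\le b\}$. The events $\{\bar Y_t\le b\}$ and $\{U\le u\}$ are nested, and their probabilities differ by at most $2B\sqrt t$. Hence $\{U\le u\}\triangle\{V\le u\}$ has probability at most $4B\sqrt t$. Its two parts have equal probability, because $U$ and $V$ are uniform. $\square$

## B PROOF OF LEMMA 4.6

*Proof.* We may assume $k>0$. Put $\rho=\sqrt{k/\chi}$ and $\omega=\omega_1(k,\chi)$. Let

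$$\phi(p,q)=p\log(p/q)-p+q\ \ge\ (\sqrt p-\sqrt q)^2.$$

By data processing and the nonnegativity of $\phi$, any disjoint events $E_i$ satisfy

$$\sum_i\phi\big(\mathsf P(E_i),\mathsf Q(E_i)\big)\le k. \tag{B.1}$$

The hypotheses are preserved when both coordinates are reflected. It thus suffices to bound $D=\mathsf Q(V>u)-(1-u)$ from above for every $u$. Since $U$ is uniform,

$$D=\mathsf Q(U\le u<V)-\mathsf Q(V\le u<U). \tag{B.2}$$

**Small energy: $\rho\le100$.** The two events in (B.2) have the same $\mathsf P$-probability, which is at most $\chi$. By (B.1), each probability changes by at most $2\sqrt{k\chi}+k$ under $\mathsf Q$. Hence $D\le(4+2\rho)\sqrt{k\chi}\le204\,\omega$.

**Large energy: $\rho>100$.** Put $\ell=4\chi$ and $\theta=1/\rho$. Starting at $u$ and moving left, divide $(0,u]$ into cells $(a,b]$ of length $\ell$, leaving a remainder shorter than $\ell$. Every cell $I$ satisfies

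$$\mathsf P(I\times I)\ge\ell-2\chi=\ell/2.$$

Call $I$ *sticky* if $\mathsf Q(I\times I)\ge\theta\ell$, and let $N$ be the number of other cells. Applying (B.1) to their squares gives

$$k\ge N\,\frac\ell2\log\frac{\rho}{2e}\ge N\,\frac\ell4\log(1+\rho).$$

Thus $N\ell\le4\omega$.

A sticky cell $I=(a,b]$ contains a point $y'$ with $K(y',I)\ge\theta$. For $y\le a$, inequality (4.2) gives

$$\theta\,K(y,(b,1))\le(1-\theta)\,K(y,I),$$

or equivalently

$$K(y,(b,1))\le(1-\theta)\,K(y,(a,1)).$$

Suppose $y$ lies in the $i$th sticky cell, counted from $u$. Applying the last inequality to each sticky cell on its right gives $K(y,(u,1))\le(1-\theta)^{i-1}$. By (B.2),

$$D\le\int_0^uK(y,(u,1))\,dy\le\ell+N\ell+\frac\ell\theta\le4\omega+8\sqrt{k\chi}\le12\,\omega.\qquad\square$$

## C PROOF OF LEMMA 4.7

*Proof.* For $P=\gamma$, the sampler has drift $-y/2+e$, and it is stationary when $e=0$. Put $A=[-a,a]$. For $t>t_0$, write $\mu=\mu_{t-t_0}$ and $s=\sigma_{t-t_0}$. The exact sampler, started at $y$ at time $t$, ends in $A$ with probability

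$$h(t,y)=\Phi\Big(\frac{a-\mu y}{s}\Big)-\Phi\Big(\frac{-a-\mu y}{s}\Big). \tag{C.1}$$

This function is even in $y$ and decreasing in $|y|$. It is a martingale along the exact sampler.

Write $\omega_j=\omega_1(\kappa_j,r_j)$ in this appendix. After lowering the budgets if necessary, we may assume $0<S:=\sum_j\omega_j\le1$. Put $\eta=\min\{1/58,z/5\}$, and let $L\ge2/\eta$ be a constant to be fixed in Case 2. Call block $j$ *heavy* if $\omega_j\ge Lr_j$, and *light* otherwise. Block $0$ is light.

**Case 1: the light blocks contribute at least $S/2$.** By (4.1), a light block has $\kappa_j\le L\sqrt{\kappa_jr_j}$. Consequently

$$S_1:=\sum_{\rm light}\sqrt{\kappa_jr_j}\ge\frac{S}{2(1+L)}.$$

For $t\le1$ and $\mu y\in[a,a+s]$,

$$|\partial_yh|=\frac\mu s\,\varphi\Big(\frac{a-\mu y}s\Big)\big(1-e^{-2a\mu y/s^2}\big)\ge\frac cs.$$

This set of $y$ has Gaussian measure at least $cs$. Since $s\le r_j$ for $t\le r_j^2$,

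$$V_j:=\int_{r_j^2/2}^{r_j^2}\int|\partial_yh(t,y)|^2\,d\gamma(y)\,dt\ge c_0r_j$$

for a constant $c_0>0$.

For each light $j$, set $e=\eta'\sqrt{\kappa_j/V_j}\;\partial_yh$ on $(r_j^2/2,r_j^2]$, where $\eta'=\min\{1,\sqrt{c_0}/L\}$. Set $e=0$ at all other times. This error is odd and has energy $\eta'^2\kappa_j$ on each light block. It is Lipschitz because it vanishes for $t\le2t_0$.

Let $E$ be the event that the sampler ends in $A$. The Itô isometry gives $\mathbb E_{\mathsf P}[M\mathbb 1_E]=\iint e\,\partial_yh\,d\gamma\,dt$. Lemma 4.5 then yields

$$\widetilde P(A)-\gamma(A)\ge\eta'\sum_{\rm light}\sqrt{\kappa_jV_j}-\frac{\eta'^2}2\sum_{\rm light}\kappa_j\ge\frac{\eta'\sqrt{c_0}}2S_1\ge cS.$$

**Case 2: the heavy blocks contribute at least $S/2$.** Let $i$ be the smallest heavy index, so that $r_i\le S/L$. Keep only those heavy $j$ with $\omega_j\ge2^{-(j-i)/2}S/16$. The discarded heavy blocks contribute at most $S/4$.

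For each kept block, put $\delta_j=\eta\omega_j$ and $\rho_j=\delta_j/r_j\ge2$. Then

$$D:=\sum_{\rm kept}\delta_j\in[\eta S/4,\ \eta],\qquad\sum_{\rm kept}\frac1{\rho_j}\le\frac{16r_i}{\eta S}\sum_{l\ge0}2^{-l/2}\le\frac{55}{\eta L}. \tag{C.2}$$

Define the levels $a_j=a+\sum_{l\ge j,\ l\text{ kept}}\delta_l$.

*The walls.* Fix a kept block $j$. Its length is $\Delta=3r_j^2/4$, and we let $\tau\in[0,\Delta]$ be the time elapsed within it. Set

$$v=\frac{2\delta_j}\Delta,\qquad b(\tau)=a_j-v\tau,\qquad w=\frac{3\log\rho_j}{2v}=\frac9{16}\,\delta_j\frac{\log\rho_j}{\rho_j^2}\le\frac{\delta_j}2.$$

Let $\zeta$ be the trapezoid function that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. For $y\ge0$, put

$$e=-2v\,\zeta\Big(\frac{y-b(\tau)}w\Big),$$

and extend $e$ to be odd. It vanishes near $0$, because $b(\tau)-w\ge z/2-2\eta>0$. Outside the kept blocks, put $e=0$. The resulting score is admissible.

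By (4.1), $\omega_j/r_j\le(1+\sqrt{\kappa_j/r_j})^2$, and so $\omega_j\log(\omega_j/r_j)\le2\kappa_j$. The energy therefore satisfies

$$\mathcal E_j\le\Delta\cdot4v^2\cdot6w\,\varphi(0)\le29\,\delta_j\log\rho_j\le58\,\eta\,\kappa_j\le\kappa_j.$$

*A wall rarely leaks.* Suppose the sampler enters block $j$ with $|\widetilde Y|\le a_j$. Then $R=\widetilde Y-b(\tau)$ starts at or below $0$, and its drift on $[0,w]$ is at most $-v$. Let

$$\psi(x)=e^{2vx_+}-1-2vx_+.$$

This function is $C^1$, piecewise $C^2$ and nondecreasing. It vanishes for $x\le0$ and satisfies $\frac12\psi''-v\psi'=2v^2$ for $x>0$. Itô's formula, stopped when $R$ reaches $w$, gives

$$\mathbb P(R\text{ reaches }w\text{ during the block})\le\frac{2v^2\Delta}{\psi(w)}=\frac{32\rho_j^2/3}{\rho_j^3-1-3\log\rho_j}\le\frac{22}{\rho_j}.$$

The same bound holds for the mirror wall. If neither wall leaks, the block ends with $|\widetilde Y|\le a_j-\frac32\delta_j$.

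Until the next kept block, or until $t_0$, the sampler contracts toward $0$ and receives Gaussian noise of variance at most $r_j^2/4$. By Chebyshev's inequality, it finishes this stretch with $|\widetilde Y|\le a_j-\delta_j$, except with probability $\rho_j^{-2}$. The number $a_j-\delta_j$ is the next level, or $a$ if no kept block remains.

Let $i'$ be the first kept block. A path that enters it with $|\widetilde Y|\le a+D$ thus ends in $A$ with probability at least $1-45\sum_{\rm kept}1/\rho_j$. By (C.2), this is at least $1/2$ when $L$ is large.

*The net gain.* We have $e\,\partial_yh\ge0$ everywhere, so $h$ is a bounded submartingale along the perturbed sampler. A path that enters block $i'$ at $y$ therefore also ends in $A$ with probability at least $h(r_{i'}^2,y)$. The entrance law is $\gamma$. Lemma A.1(b), applied at $u=\Phi(\pm a)$, gives

$$\int_Ah(r_{i'}^2,y)\,d\gamma(y)\ge\gamma(A)-Cr_{i'}\ge\gamma(A)-CS/L.$$

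Adding the paths that enter with $a<|y|\le a+D$, we obtain

$$\widetilde P(A)\ge\gamma(A)-CS/L+D\,\varphi(z+1).$$

Since $D\ge\eta S/4$, a sufficiently large constant $L$ completes the proof. $\square$

## D PROOF OF LEMMA 4.8

*Proof.* Let $O_\Delta$ be the transition kernel of the exact sampler over a duration $\Delta$, and let $o_\Delta(y,y')$ be its density with respect to $\gamma(dy')$. This density is continuous, and it is bounded when $y'$ is restricted to a compact set.

Fix $\Delta>0$ and $\vartheta\in(0,1)$. Fix also a symmetric nonnegative measure $\varrho$ with finitely many distinct atoms $x_i$ in the support of $G$. For small $\varepsilon>0$, choose an even smooth function $H\ge0$, supported in the $\varepsilon$-balls around the $x_i$, such that $H\,d\gamma\to\varrho$ weakly as $\varepsilon\to0$. Then

$$O_\Delta H(y)\longrightarrow g_\varrho(y):=\int o_\Delta(y,y')\,\varrho(dy')$$

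pointwise and boundedly. In this proof, constants may depend on $\Delta,\vartheta,\varrho$, but not on $\varepsilon$.

**Stage 1: gathering.** For elapsed time $\tau\in[0,\Delta]$, use the error

$$e=\nabla\log(1+O_{\Delta-\tau}H).$$

It is odd, bounded and Lipschitz. Applying Itô's formula to $\log(1+O_{\Delta-\tau}H)$ along the stationary process shows that its energy is

$$2\int\log(1+O_\Delta H)\,d\gamma-2\int\log(1+H)\,d\gamma\ \le\ 2\int\log(1+O_\Delta H)\,d\gamma. \tag{D.1}$$

This drift is a Doob transform, and its transition kernel is

$$\frac{O_\Delta(y,dy')}{1+O_\Delta H(y)}+\frac{H(y')\,O_\Delta(y,dy')}{1+O_\Delta H(y)}.$$

Applied to $\nu$, the first term gives a *free part*, which is dominated by $\nu O_\Delta\ll\gamma$. The second gives a *captured part*, which is supported in the $\varepsilon$-balls.

**Stage 2: carrying.** This stage has duration $\varepsilon$. With $\tau\in[0,\varepsilon]$ now denoting the time elapsed within it, put

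$$x_i(\tau)=\big(1-(1-\vartheta)\tau/\varepsilon\big)x_i,\qquad\lambda_\varepsilon=\varepsilon^{-9/4}.$$

The centers stay a fixed positive distance apart. Let $0\le\zeta\le1$ be a radial Lipschitz cutoff that equals $1$ on the ball of radius $2$ and vanishes outside the ball of radius $3$. Use the error

$$e=\sum_i\zeta\Big(\frac{y-x_i(\tau)}\varepsilon\Big)\Big[\frac y2+\dot x_i-\lambda_\varepsilon\big(y-x_i(\tau)\big)\Big].$$

It is odd and Lipschitz, and for small $\varepsilon$ its summands have disjoint supports. At each time it is bounded by $C\varepsilon^{-5/4}$ and supported on a set of Gaussian measure at most $C\varepsilon^m$. Its energy is therefore at most $C\varepsilon^{m-3/2}$. This tends to zero because $m\ge2$.

*The captured part follows the centers.* While $R=\widetilde Y-x_i(\tau)$ has norm at most $2\varepsilon$, it solves $dR=-\lambda_\varepsilon R\,d\tau+d\overline W$. Its generator sends $\psi(R)=\exp(\lambda_\varepsilon\|R\|^2/2)$ to

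$$\tfrac12\lambda_\varepsilon\big(m-\lambda_\varepsilon\|R\|^2\big)\psi(R)\le\tfrac12\lambda_\varepsilon me^{m/2}.$$

Starting from $\|R\|\le\varepsilon$, the probability of reaching radius $2\varepsilon$ during the stage is thus at most

$$\big(e^{\lambda_\varepsilon\varepsilon^2/2}+C\lambda_\varepsilon\varepsilon\big)e^{-2\lambda_\varepsilon\varepsilon^2}.$$

This tends to zero, since $\lambda_\varepsilon\varepsilon^2=\varepsilon^{-1/4}$. All but $o(1)$ of the captured mass ends within $\vartheta\max_i\|x_i\|+2\varepsilon$ of the origin.

*The free part is undisturbed.* By Girsanov's theorem and Pinsker's inequality, the total variation distance between the Stage 2 kernel from $y$ and $O_\varepsilon(y,\cdot)$ tends to zero in $L^1(\gamma)$. It is bounded, so it also tends to zero in $L^1(\nu O_\Delta)$. The free part therefore converges weakly to $\big((1+g_\varrho)^{-1}\nu\big)O_\Delta$.

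**Passing to the limit.** Take the limits in the following order: $\varepsilon\to0$, then $\vartheta\to0$, then $\varrho\to G\,d\gamma$ weakly, and finally $\Delta\to0$. In the last two limits, $g_\varrho\to O_\Delta G\to G$ pointwise and boundedly. The output law approaches the stated law in bounded-Lipschitz distance, and the bound (D.1) approaches $2\int\log(1+G)\,d\gamma$. A diagonal sequence has the required properties. The exact dynamics are time-homogeneous, so the windows may be placed anywhere. $\square$

## E PROOFS OF THEOREMS 4.3 AND 4.4

### E.1 PROOF OF THEOREM 4.3

**Reduction for the upper bounds.** Since $\widetilde P$ has a continuous distribution function, $\mathrm{Err}$ is at most twice the Kolmogorov distance between $\widetilde P$ and the first marginal of $P$. By Lemma A.1(a), we may start the sampler from $P_T$ and compare its output with $P_{t_0}$, at a cost of $Ct_0$.

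**Upper bound in every dimension.** Let $E=\{\bar Y_{t_0}\le b\}$. Put $E_0=\emptyset$, and $E_j=\{\bar Y_{r_j^2}\le b\}$ for $j\ge1$. Write $M=\sum_jM_j$, where $M_j$ is the integral over block $j$. The sampler determines $E_j$ before it enters block $j$, so $\mathbb E_{\mathsf P}[M_j\mathbb 1_{E_j}]=0$. Cauchy–Schwarz and Lemma A.1(b) give

$$\big|\mathbb E_{\mathsf P}[M_j\mathbb 1_E]\big|\le\sqrt{\mathcal E_j\,\mathsf P(E\triangle E_j)}\le\sqrt{2Br_j\kappa_j}.$$

Lemma 4.5 now yields $|\mathsf Q(E)-\mathsf P(E)|\lesssim\sum_j(\sqrt{\kappa_jr_j}+\kappa_j)$, uniformly in $b$.

**Upper bound for $m=1$.** Let $K_j$ be the transition kernel of the sampler across block $j$. It is totally positive by the argument of Karlin & McGregor (1959), which we recall. Run independent copies from $y<y'$. If the first ends in $A'$ and the second in $A$, their paths have met. By the strong Markov property, exchanging the paths after their first meeting preserves their joint law. This proves (4.2).

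Taking $A=(-\infty,b]$ and $A'=(b,\infty)$ shows that $K_j(y,A)$ is nonincreasing in $y$. It is therefore a mixture of indicators of half-lines, and so $K_j$ does not increase Kolmogorov distance.

Let $P^{(j)}$ and $\nu_j$ be the true law and the sampler's law on entering block $j$, with index $J$ referring to time $t_0$. Then $\nu_0=P^{(0)}$, and

$$d_K(\nu_{j+1},P^{(j+1)})\le d_K(\nu_j,P^{(j)})+d_K(P^{(j)}K_j,P^{(j+1)}).$$

Transform the entrance and exit states of block $j$ by the distribution functions of $P^{(j)}$ and $P^{(j+1)}$. These are increasing bijections onto $(0,1)$, so they preserve (4.2). Lemma 4.6 applies with $k=\kappa_j/2$, by Lemma 4.5 and data processing. We may take $\chi=2Br_j$, by Lemma A.1(b) for $j\ge1$ and trivially for $j=0$. Hence the last term in the display is at most $C\omega_1(\kappa_j,r_j)$. Summing over $j$ proves the bound.

**The term $t_0$ is necessary.** Take $P=\mathcal N(0,2)$ with its exact score, so that $P_t=\mathcal N(0,1+e^{-t})$. The sampler is linear and starts with a smaller variance than $P_T$. Its output is thus a centered Gaussian of variance at most $1+e^{-t_0}$. The coverage is at most

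$$2\Phi\Big(z\sqrt{(1+e^{-t_0})/2}\Big)-1\le1-\alpha-ct_0.$$

**From excess mass to undercoverage.** Let $P=\gamma$ and $S\in[0,1]$. Suppose that, for every $a\in[z/2,z]$, some odd error within the budgets gives

$$\widetilde P([-a,a])\ge\gamma([-a,a])+cS. \tag{E.1}$$

After decreasing $c$, we can choose such an $a$ with $\gamma([-a,a])=1-\alpha-cS$. The law $\widetilde P$ is symmetric and has a positive density, so $\widehat I\subseteq[-a,a]$. The interval then undercovers by at least $cS$. Together with Lemma 4.7 and the preceding example, this proves the lower bound for $m=1$.

**Lower bound for $m\ge2$.** Appending independent standard Gaussian coordinates with exact scores embeds the scalar examples. By (4.1), they supply the terms $t_0$ and $\sum_j\sqrt{\kappa_jr_j}$. It remains to prove (E.1) with $S=\min\{1,\sum_j\kappa_j\}$.

Let $\nu_t$ be the law of the sampler at time $t$, and put

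$$\Gamma(t)=\int h(t,y_1)\,d\nu_t(y)-\gamma([-a,a]),$$

with $h$ from (C.1). This quantity starts at $0$ and stays constant while $e=0$. It ends at $\widetilde P([-a,a])-\gamma([-a,a])$. For $t\in(t_0,1]$ we have $\sigma_{t-t_0}\le\sigma_1<1$, so there is a constant $c_1>0$ with

$$h(t,0)\ge\gamma([-a,a])+c_1.$$

Treat the blocks with $\kappa_j>0$ in increasing order of $j$. At time $r_j^2$, apply Lemma 4.8 to the current law, which is absolutely continuous. Choose $G\le e^{\kappa_j/4}-1$, with equality on a large ball. Far enough along the sequence, the window lies inside $\mathcal B_j$ and the energy is at most $\kappa_j$.

The function $h(t,\cdot)$ is bounded and continuous, and it depends continuously on $t>t_0$ in the supremum norm. Up to an error that we can make arbitrarily small, the window therefore changes $\Gamma$ to a value $\Gamma'$ with

$$c_1-\Gamma'\le e^{-\kappa_j/4}(c_1-\Gamma).$$

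There are finitely many blocks, so we can make the final value at least $\frac{c_1}2\big(1-e^{-\sum_j\kappa_j/4}\big)\ge cS$. $\square$

### E.2 PROOF OF THEOREM 4.4

For $m=1$, combine the upper bound of Theorem 4.3 with Lemma 4.7 and (E.1). The claim follows because $r_{J-1}=2\sqrt{t_0}$ and $\omega_1(k,2\sqrt{t_0})\sim4k/\log(1/t_0)$.

**Lower bound for $m\ge2$.** Fix $\pi\in(\alpha,\pi_k)$, and choose $a>0$ with $\gamma(|y_1|>a)=\pi$. Since $\pi\log(\pi/\alpha)<k/2$, there is $\theta>0$ with $\pi/\alpha<1+\theta<e^{k/(2\pi)}$. Approximating $\theta\,\mathbb 1\{|y_1|>a\}$ from below gives an even, continuous, compactly supported $G\ge0$ with

$$2\int\log(1+G)\,d\gamma<k,\qquad\int_{|y_1|\ge a}\frac{d\gamma}{1+G}<\alpha.$$

Apply Lemma 4.8 with $\nu=\gamma$ and windows that end at $t_0$. By the portmanteau theorem, some score within the budget gives the closed set $\{|y_1|\ge a\}$ generated mass less than $\alpha$. By symmetry $\widehat I\subseteq[-a,a]$, so the miscoverage is at least $\pi$. Hence $\Pi_m(k,t_0)\ge\pi_k$ for every $t_0$.

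**Upper bound for $m\ge2$.** Take any score within the budget. Let $O=\{y:y_1\notin\widehat I\}$ and $\pi=\gamma(O)$. Both $\mathsf P$ and $\mathsf Q$ enter the last block with law $\gamma$. Partition the paths over that block into three events:

- The path starts outside $O$. This has the same probability under $\mathsf P$ and $\mathsf Q$.
- The path starts in $O$ and ends outside it. By Lemma A.1(b), this has $\mathsf P$-probability $\eta\le C\sqrt{t_0}$.
- The path starts and ends in $O$. This has $\mathsf P$-probability $\pi-\eta$ and $\mathsf Q$-probability at most $\alpha$.

Data processing gives

$$\frac k2\ge(\pi-\eta)\log\frac{\pi-\eta}\alpha+\eta\log\eta.$$

The bound on $\eta$ is uniform over the scores. Since $\pi\mapsto\pi\log(\pi/\alpha)$ is continuous and strictly increasing on $[\alpha,1]$, we conclude that $\limsup_{t_0\to0}\Pi_m(k,t_0)\le\pi_k$. $\square$

## F PROOFS OF COROLLARIES 5.1 AND 5.2

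*Proof of Corollary 5.1.* (a) Distinguishing the cases $k\le\sqrt{r_j}$ and $k>\sqrt{r_j}$ gives

$$\omega_1(k,r_j)\le2\sqrt k\,r_j^{1/4}+\frac{Ck}{j+1}.$$

If $\inf_j(j+1)w_j>0$, Cauchy–Schwarz then yields $\sum_j\omega_1(\kappa_j,r_j)=O(\epsilon+\epsilon^2)$ uniformly in $J$. Otherwise, for each $\epsilon$ there is a $j$ with $(j+1)w_j\le\epsilon^2$. Give that block the budget $j+1$, and give the others zero. Since $\omega_1(j+1,2^{-j})\ge c$, Theorem 4.3 bounds $\mathcal V_1(\epsilon,t_0)$ below by a constant for all $J>j$.

For $m\ge2$, the condition $\inf_jw_j>0$ gives $\sum_j\omega_m(\kappa_j,r_j)=O(\epsilon+\epsilon^2)$ by Cauchy–Schwarz. If it fails, give the budget $1$ to a block with $w_j\le\epsilon^2$.

(b) Put $r=r_{J-1}=2\sqrt{t_0}$ and $\Sigma=\sum_{j<J}r_j^{1-2\lambda}$. Over the allowed budgets, the maximum of $\sum_j\sqrt{\kappa_jr_j}$ is $\epsilon\sqrt\Sigma$, and $\sum_j\kappa_j\le\epsilon^2r^{-2\lambda}$. Theorem 4.3 and (4.1) give

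$$\min\{1,\ r^2+\epsilon\sqrt\Sigma\}\lesssim\mathcal V_m(\epsilon,t_0)\lesssim r^2+\epsilon\sqrt\Sigma+\epsilon^2r^{-2\lambda}.$$

In the three cases, $\Sigma$ has order $1$, $J$ and $r^{1-2\lambda}$ respectively. Minimizing the left side over $J$ gives the stated lower bounds. For the upper bounds, take $r\asymp\sqrt\epsilon$ when $\lambda\le1/2$, so that the last term is $O(\epsilon^{3/2})$. When $\lambda>1/2$, take $r\asymp\epsilon^{2/(2\lambda+3)}$, so that the last term is $O(r^3)$. $\square$

*Proof of Corollary 5.2.* Apply Theorem 4.3 with $\kappa_j=\mathcal E_j$ and take expectations. By (4.1), Jensen's inequality and (5.1),

$$\mathbb E\,\mathrm{Err}\lesssim\frac1n+\sqrt\Lambda\,n^{-\frac\beta{2\beta+d}}\sum_{j<J}r_j^{\frac12-\frac\beta{2\beta+d}}+\Lambda J\,n^{-\frac{2\beta}{2\beta+d+1}}.$$

The sum is bounded because its exponent is positive. The last term is $O(\Lambda n^{-\beta/(2\beta+d)})$, since $J=O(\log n)$ and $2\beta/(2\beta+d+1)>\beta/(2\beta+d)$. $\square$
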